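\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{t_{\text{f}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{An Exact Criterion for Memoryless Feedback to Approximate All Causal Controls of a Jump Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time jump linear systems on a finite horizon, with constant mode matrices and nonzero input matrices. A memoryless feedback sees only the time, the current state, and the cluster that contains the current mode. We prove that memoryless Lipschitz feedback approximates, in mean square, every causal control that knows the whole mode history, for every law of the initial state and the jump process, if and only if two conditions hold: each mode has at least two controllable directions, and modes in the same cluster have different input-to-state transfer matrices. Under these conditions, and for semi-Markov jumps with continuous rates of bounded variation, the infimum of a quadratic cost over memoryless feedback equals the full-information optimum, which is given by age-dependent Riccati equations. If in addition the mode is observed and the initial state is bounded, the least excess cost with Lipschitz constant $\kappa$ and process noise $\sigma$ is $O((\kappa^{-1}+\sigma)^{1/(8\nu+1)})$, where $\nu$ is the largest controllability index. An example with Erlang holding times shows that, under a fixed growth bound, the decay can be no faster than polynomial. It also shows that the infimum need not be attained, that linear gains can stay bounded away from it, and that a scalar plant can retain a positive gap. This disproves a claim of Jafari and Savla that switched linear feedback is optimal in this class.
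\end{abstract}

\section{Introduction}

Plants whose dynamics change abruptly, because of failures, load variations or changes in the environment, are commonly described as jump linear systems. If the jumps form a Markov chain and the mode is measured, quadratic optimal control is well understood: coupled Riccati equations give a linear gain for each mode \cite{Wonham,Costa}. This controller needs no memory.

The situation changes when the current observation is not a sufficient statistic. In a semi-Markov jump linear system (S-MJLS), the likelihood of the next jump depends on the \emph{age} of the mode, that is, the time since it was entered. The optimal gain then depends on the age, and for a general jump process on the whole history \cite{Sworder,Confortola}. In a Markov jump linear system with partially observable modes (MJLSPOM), only a cluster containing the mode is seen. For unobserved modes, much of the literature optimizes over linear gains \cite{Vargas,Dolgov}.

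Jafari and Savla \cite{JS} linked the two problems by representing holding times with phase-type distributions, which turns the age into a hidden phase. They asked for the best controller among all Lipschitz functions of the time, the state and the observed cluster, and asserted that for phase-type S-MJLSs it is a switched linear gain. Their verification argument weights the hidden phases by probabilities that are not conditioned on the state. However, the state carries information about the phase, and the controller can influence how much. This is signaling in the sense of Witsenhausen \cite{Witsenhausen}. The purpose of this paper is to determine how far it goes.

Several earlier ideas are relevant. In discrete time, information can be hidden at arbitrarily small cost in the low-order digits of a real signal \cite{Bismut,Sandell}, and quantizing the state is an effective way to signal \cite{Mitter}. We borrow both ideas. They do not transfer directly to continuous time, because a Lipschitz flow cannot overwrite digits, trajectories with different histories must be kept apart at every instant, and the dynamics may switch without notice. Time-varying feedback that performs different tasks in successive intervals has been used for output stabilization \cite{Coron} and simultaneous stabilization \cite{HoMockQai}. Recently, Alves Lima, Della Rossa and Girard \cite{Lima} showed that memory is not needed to stabilize switched linear systems. These three works concern stability, and not the reproduction of a given control or its cost. For diffusions with limited controller memory, Tottori and Kobayashi \cite{Tottori} derive forward--backward optimality equations. To our knowledge, the optimal value of the problem in \cite{JS} has not been identified.

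We make three contributions, for constant mode matrices and a finite horizon. First, we give a necessary and sufficient algebraic condition for memoryless feedback to be dense among all causal controls, whatever the law of the jump process. Two states and one input can be enough. Second, under this condition we compute the optimal value over memoryless feedback for S-MJLSs and MJLSPOMs. It is the value available to a controller that knows both the mode and its age. Third, for S-MJLSs with observed mode and bounded initial state, we show that the effect does not require infinite precision. A Lipschitz constant polynomial in the inverse accuracy suffices, and a polynomially small noise level is tolerated.

Section~\ref{PRE} fixes notation and Section~\ref{PS} states the problem. Section~\ref{DENS} presents the approximation theorem. Section~\ref{OPT} treats optimal control and rates. Section~\ref{EX} gives lower bounds and the counterexample to \cite{JS}, and Section~\ref{CONC} concludes. Proofs are collected in the Appendix.

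\section{Preliminaries and Notations}\label{PRE}

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. On the torus $\R^d/\mathbb{Z}^d$, $|y|$ is the distance from $y$ to zero. The letters $C$ and $c$ denote positive constants that may change from line to line.

The set of modes $\mathcal{V}$ is finite. Mode $i$ has constant matrices $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times n_u}$, with $B_i\neq0$, and controllable subspace $\mathcal{R}_i$. We let $\nu\le n$ be the least integer such that $\mathcal{R}_i=\operatorname{im}[B_i,\ldots,A_i^{\nu-1}B_i]$ for all $i$. A \emph{jump process} $r$ is any right-continuous $\mathcal{V}$-valued process with finitely many jumps in $[0,\tf]$.

For a semi-Markov process we write $a(t)$ for the age, with $a(0)=0$, and $\lambda_{ij}(a)$ for the rate of jumping from $i$ to $j\ne i$ at age $a$. We call the process \emph{regular} if these rates are continuous and of bounded variation on $[0,\tf]$. Phase-type and matrix-exponential holding-time densities give regular processes. So does a Weibull holding time with shape at least one in each mode.

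We use two facts from measure theory.
\begin{enumerate}[(F1)]
\item For any probability measure on $\R^2$ and any $\epsilon,\rho>0$, there are finitely many disjoint closed discs of radius at most $\rho$ whose union has measure greater than $1-\epsilon$. This follows from the Vitali covering theorem for Radon measures \cite[Theorem~2.8]{Mattila}.
\item In $\R^d$ or $\R^d/\mathbb{Z}^d$, the $\rho$-neighborhood of a curve of length $l$ has volume at most $C(l\rho^{d-1}+\rho^d)$. In particular, a Lipschitz curve in the plane has zero area.
\end{enumerate}

We also need a standard estimate on fast controls; compare \cite{Seidman}.

\begin{lemma}\label{steer}
Let $K(t)$ be a measurable gain with $\|K(t)\|\le M$. On any interval of sufficiently small length $\eta$, and for any $z\in\mathcal{R}_j$, the system $\dot x=(A_j+B_jK(t))x+B_jv$ can be steered from $0$ to $z$ by a control that is linear in $z$ and satisfies $\sup|v|\le C\eta^{-\nu}|z|$. The constant depends only on $A_j$, $B_j$, $\nu$ and $M$.
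\end{lemma}

\emph{Proof}: See the Appendix.

\section{Problem Statement}\label{PS}

The plant is
\begin{equation}\label{plant}
\dot x(t)=A_{r(t)}x(t)+B_{r(t)}u(t),\qquad x(0)=x_0,\qquad t\in[0,\tf].
\end{equation}
A \emph{scenario} is a joint law of $(x_0,r)$ in which $r$ is a jump process and $\E|x_0|^2<\infty$. A \emph{causal control} is a process that is progressively measurable for the filtration $\mathcal{F}_t$ generated by $x_0$ and $\{r(s):s\le t\}$, and has $\E\int_0^{\tf}|u|^2dt<\infty$. The causal controls form a Hilbert space $\mathcal{A}$.

A map $\gamma:\mathcal{V}\to\{1,\ldots,q\}$ assigns each mode to a cluster. The mode is \emph{observed} if $\gamma$ is injective. A \emph{memoryless feedback} has the form
\begin{equation}\label{law}
u(t)=\psi\big(t,x(t),\gamma(r(t))\big).
\end{equation}
We write $\psi\in\mathcal{U}(\kappa,\kappa_1)$ if $\psi$ is Borel and
\[
|\psi(t,x,k)-\psi(t,x',k)|\le\kappa|x-x'|,\qquad |\psi(t,x,k)|\le\kappa_1(1+|x|).
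\]
The union $\mathcal{U}$ of these sets is the admissible class of \cite[Remark~3(iii)]{JS}. Each $\psi\in\mathcal{U}$ generates a unique control $u^\psi\in\mathcal{A}$. We ask which causal controls are limits of such $u^\psi$, and what the infimum over $\mathcal{U}$ is of the cost
\begin{equation}\label{cost}
J=\E\Big[\int_0^{\tf}\big(x^\top Q_{r(t)}x+u^\top R_{r(t)}u\big)dt+x(\tf)^\top S_{r(\tf)}x(\tf)\Big],
\end{equation}
where $Q_i,S_i\succeq0$ and $R_i\succ0$. To assess robustness we also consider
\begin{equation}\label{noisy}
dx=(A_{r(t)}x+B_{r(t)}u)\,dt+\sigma\,dw,
\end{equation}
where $w$ is a standard Brownian motion in $\R^n$, independent of $(x_0,r)$. The cost \eqref{cost} for this plant is denoted by $J_\sigma$, so that $J_0=J$.

\section{Approximation of Causal Controls by Memoryless Feedback}\label{DENS}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{main}
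The set $\{u^\psi:\psi\in\mathcal{U}\}$ is dense in $\mathcal{A}$ for every scenario if and only if both of the following hold:
\begin{enumerate}[(C1)]
\item $\operatorname{rank}[B_i,\,A_iB_i]\ge2$ for every mode $i$;
\item $(sI-A_i)^{-1}B_i\not\equiv(sI-A_j)^{-1}B_j$ whenever $i\ne j$ and $\gamma(i)=\gamma(j)$.
\end{enumerate}
In that case the approximating feedbacks can be taken smooth in $(t,x)$ and compactly supported.
\end{theorem}

\emph{Proof}: See the Appendix.

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] Condition (C1) says that $\dim\mathcal{R}_i\ge2$. Condition (C2) is void when the mode is observed. Both hold, even with a single cluster, if $n\ge2$ and the pairs $(A_i,B_i)$ are controllable and distinct.
\item[(ii)] No Markov property, dwell time or independence is assumed. Under (C1) and (C2), every cost that is continuous on $\mathcal{A}$ has the same infimum over $\mathcal{U}$ as over $\mathcal{A}$.
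\item[(iii)] The phases of a phase-type model share their dynamics and so violate (C2). For such a model, the theorem is applied to the semi-Markov process of modes, and not to the chain of phases.
\item[(iv)] The approximating feedback depends on the scenario. The proof does not estimate its Lipschitz constant; Theorem~\ref{rate} does so for observed semi-Markov modes.
\end{itemize}
\end{remark}

\subsection{Storing Information in the Plant State}

The feedback is constructed forward in time. The quantity maintained from one step to the next is the following.

\begin{defn}
Suppose that $\psi$ has been fixed on $[0,t)$. A finite-valued random variable $L$ is \emph{$\alpha$-readable at time $t$} if $\Prob[g(x(t),\gamma(r(t)))\ne L]<\alpha$ for some Borel map $g$.
\end{defn}

Since the inequality is strict, an $\alpha$-readable variable is also $\alpha'$-readable for some $\alpha'<\alpha$. The first lemma says that readable information survives for a short time, and that a Lipschitz feedback can branch on it.

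\begin{lemma}\label{persist}
Let $L$ be $\alpha$-readable at $t<\tf$. There are $\eta>0$, an event $E$ with $\Prob[E]>1-\alpha$, and Lipschitz functions $\chi_\ell(x,k)\in[0,1]$ with disjoint supports, one for each value $\ell$ of $L$, with the following property. On $E$, the mode is constant on $[t,t+\eta]$, and $\chi_L(x(s),\gamma(r(s)))=1$ throughout that interval under every control with $|u|\le1$.
\end{lemma}

The second lemma uses a bounded feedback to concentrate two coordinates of the state near a finite set.

\begin{lemma}\label{focus}
Let $H\in\R^{2\times n}$ satisfy $H\mathcal{R}_j=\R^2$. Let $t<s$ and $\epsilon>0$, and let $X$ be a random vector. There are a Borel set $D$ with $\Prob[X\in D]>1-\epsilon$, a finite set $Z\subset\R^2$, a Borel map $T:D\to\R^n$ with $HT(D)\subset Z$, and Lipschitz feedbacks $\varphi_\delta$, $\delta>0$, with $|\varphi_\delta|\le1/2$, such that the solution of $\dot x=A_jx+B_j\varphi_\delta(\tau,x)$ with $x(t)\in D$ satisfies $x(s)\to T(x(t))$ as $\delta\to0$.
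\end{lemma}

The third lemma adds the hidden mode to the readable information.

\begin{lemma}\label{identify}
Assume (C1) and (C2). Let $L$ be $\alpha$-readable at $t<\tf$, and let $\eta>0$. For some $s\in(t,t+\eta)$, the feedback can be extended to $[t,s)$, with $|\psi|\le1$, so that $(L,r(t),r(s))$ is $\alpha$-readable at $s$.
\end{lemma}

The last lemma is the main step. It applies a control that depends on $L$ over an interval of prescribed length, and it preserves $L$ even if an unobserved jump occurs.

\begin{lemma}\label{hold}
Assume (C1). Let $L$ be $\alpha$-readable at $t$, and suppose that $r(t)=i(L)$ for some function $i(\cdot)$. Let $\bar t>t$, and suppose that almost surely there is at most one jump in $(t,\bar t\,]$. Let vectors $v_\ell$ be given, with $|v_\ell|\le M$ and $M\ge1$. For every $s>t$ sufficiently close to $t$, the feedback can be extended to $[t,\bar t\,)$, with $|\psi|\le M$, so that
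\begin{enumerate}[(i)]
\item with probability greater than $1-\alpha$, $u=v_L$ from time $s$ until the next jump or until $\bar t$;
\item $L$ is $\alpha$-readable at $\bar t$.
\end{enumerate}
\end{lemma}

\emph{Proofs}: See the Appendix.

\section{Optimal Control of S-MJLSs}\label{OPT}

Throughout this section, $r$ is a regular semi-Markov process independent of $x_0$.

\subsection{The Optimal Cost}

For $0\le a\le t\le\tf$, consider
\begin{equation}\label{riccati}
\begin{split}
-(\partial_t+\partial_a)P_i={}&A_i^\top P_i+P_iA_i+Q_i-P_iB_iR_i^{-1}B_i^\top P_i\\
&+\sum_{j\ne i}\lambda_{ij}(a)\big(P_j(t,0)-P_i(t,a)\big),\qquad P_i(\tf,a)=S_i,
\end{split}
\end{equation}
where $\partial_t+\partial_a$ is the derivative along lines of constant $t-a$. The next lemma describes the full-information solution. It is known in substance \cite{Sworder,Confortola}, and we include a proof of the form we need.

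\begin{lemma}\label{full}
Equation \eqref{riccati} has a continuous positive semi-definite solution. The gain $K_i(t,a)=-R_i^{-1}B_i^\top P_i(t,a)$ is Lipschitz in $a$, uniformly in $t$. For every square-integrable control of \eqref{noisy} that is progressively measurable with respect to $(x_0,r,w)$,
\begin{equation}\label{regret}
J_\sigma=J_\sigma^*+\E\int_0^{\tf}e(t)^\top R_{r(t)}e(t)\,dt,\qquad e(t)=u(t)-K_{r(t)}(t,a(t))\,x(t),
\end{equation}
where $J^*_\sigma=\E[x_0^\top P_{r(0)}(0,0)x_0]+\sigma^2\,\E\int_0^{\tf}\operatorname{tr}P_{r(t)}(t,a(t))\,dt$.
\end{lemma}

\emph{Proof}: See the Appendix.

\begin{theorem}\label{value}
Assume (C1) and (C2).
\begin{enumerate}[(i)]
\item The optimal cost over memoryless feedback is
\[
\inf_{\psi\in\mathcal{U}}J(\psi)=\lim_{\sigma\to0}\,\inf_{\psi\in\mathcal{U}}J_\sigma(\psi)=\E\big[x_0^\top P_{r(0)}(0,0)\,x_0\big].
\]
\item Suppose further that $|\mathcal{V}|\ge2$, that each rate is either identically zero or positive on $(0,\tf]$, and that the graph of the nonzero rates is strongly connected. Choose a mode $i_k$ in each cluster $k$. Then $\inf_{\mathcal{U}}J$ is attained if and only if it is attained by the linear feedback $\psi(t,x,k)=K_{i_k}(t,0)x$.
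\end{enumerate}
\end{theorem}

\emph{Proof}: See the Appendix.

\begin{remark}
With constant rates, \eqref{riccati} reduces to Wonham's coupled Riccati equations \cite{Wonham}. Hence, for a MJLSPOM satisfying (C1) and (C2), the infimum over $\mathcal{U}$ equals the optimal cost with complete mode observation. It is found by one backward integration, whereas the optimality conditions for linear gains form a two-point boundary value problem \cite{JS}.
\end{remark}

\subsection{Dependency of Control Performance on the Lipschitz Constant and Noise}

For an observed semi-Markov mode, the only information to be stored is the time at which the mode was entered. A separate, randomized construction exploits this and gives explicit rates.

\begin{theorem}\label{rate}
Suppose that the mode is observed, (C1) holds, and $x_0$ is bounded. There are constants $C$ and $\kappa_1$ such that, for all $\kappa\ge1$ and $0\le\sigma\le1$,
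\begin{equation}\label{ratebound}
0\le\inf_{\psi\in\mathcal{U}(\kappa,\kappa_1)}J_\sigma(\psi)-J_\sigma^*\le C\big(\kappa^{-1}+\sigma\big)^{1/(8\nu+1)}.
\end{equation}
\end{theorem}

\emph{Proof}: See the Appendix.

The growth constant $\kappa_1$ does not depend on the accuracy. The improvement therefore comes from a finer dependence of the control on the state, and not from larger controls.

\section{An Example with Erlang Holding Times}\label{EX}

Consider two observed modes, with $r(0)=1$, $\tf=1$, and
\begin{equation}\label{example}
\begin{gathered}
A_i=Q_i=0,\qquad B_i=R_i=I_n,\qquad S_1=I_n,\qquad S_2=2I_n,\\
\lambda_{12}(a)=a/(1+a),\qquad \lambda_{21}(a)=1.
\end{gathered}
\end{equation}
The holding time is Erlang of order two in mode~1 and exponential in mode~2. Condition (C1) holds exactly when $n\ge2$.

\begin{prop}\label{lower}
Consider \eqref{example}, with $x_0$ independent of $r$ and $1\le|x_0|\le2$.
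\begin{enumerate}[(i)]
\item For every $\kappa_1$ there is $c>0$ such that, for all $\kappa\ge1$, $0\le\sigma\le c$ and $\psi\in\mathcal{U}(\kappa,\kappa_1)$,
\[
J_\sigma(\psi)-J^*_\sigma\ge c\,\max(\kappa^{-2},\sigma^4).
\]
\item If $x_0$ is uniform on $\{1\le|x|\le2\}$, the infimum of $J$ over linear feedbacks $u=\Gamma_{r(t)}(t)x$ in $\mathcal{U}$ is strictly greater than $J_0^*$.
\item If $x_0$ is as in (ii) and $n=1$, then $\inf_{\mathcal{U}}J>J_0^*$.
\end{enumerate}
\end{prop}

\emph{Proof}: See the Appendix.

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] Take $n=2$ and a fixed $x_0$ with $|x_0|=1$. The system is exactly a three-phase MJLSPOM of the type treated in \cite[Theorem~2 and Remark~4]{JS}, where a linear feedback is asserted to be optimal over $\mathcal{U}$. By Proposition~\ref{lower}(i), every member of $\mathcal{U}$ costs more than $J_0^*$. By Theorem~\ref{value}, the infimum is $J_0^*$. Hence no optimal feedback exists in $\mathcal{U}$, and that assertion is false.
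\item[(ii)] Proposition~\ref{lower}(i) shows that \eqref{ratebound} cannot in general be improved to a superpolynomial rate. The exponents in the two bounds do not match. Part (iii) shows that (C1) cannot be dropped from Theorem~\ref{value}.
\end{itemize}
\end{remark}

\section{Conclusion}\label{CONC}

A continuous-time jump linear system can serve as the memory of its own controller. Conditions (C1) and (C2) describe exactly when this allows memoryless feedback to approximate every causal control in every scenario. Under these conditions, hiding the age or the mode does not change the infimum of the finite-horizon cost. For observed regular semi-Markov modes and a bounded initial state, the price of a finite Lipschitz constant and of small noise is polynomially small.

We have not determined the sharp exponents in Theorem~\ref{rate}, and we have no rate for hidden modes. Time-varying mode matrices and nonlinear plants are also left open.

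\begin{thebibliography}{99}
\bibitem{Wonham} W. M. Wonham, ``Random differential equations in control theory,'' in \emph{Probabilistic Methods in Applied Mathematics}, vol.~2. Academic Press, 1970.
\bibitem{Costa} O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, \emph{Continuous-Time Markov Jump Linear Systems}. Springer, 2013.
\bibitem{Sworder} D. D. Sworder, ``Control of a linear system with non-Markovian modal changes,'' \emph{J. Econom. Dynam. Control}, vol.~2, 1980.
\bibitem{Confortola} F. Confortola, M. Fuhrman, G. Guatteri, and G. Tessitore, ``Linear-quadratic optimal control under non-Markovian switching,'' arXiv:1609.04977, 2016.
\bibitem{Vargas} A. N. Vargas, E. F. Costa, and J. B. R. do Val, \emph{Advances in the Control of Markov Jump Linear Systems with No Mode Observation}. Springer, 2016.
\bibitem{Dolgov} M. Dolgov and U. D. Hanebeck, ``Static output-feedback control of Markov jump linear systems without mode observation,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
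\bibitem{JS} S. Jafari and K. Savla, ``A principled approximation framework for optimal control of semi-Markov jump linear systems,'' arXiv:1707.09800, 2017.
\bibitem{Witsenhausen} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{Bismut} J.-M. Bismut, ``An example of interaction between information and control: The transparency of a game,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.
\bibitem{Sandell} N. R. Sandell and M. Athans, ``Solution of some nonclassical LQG stochastic decision problems,'' \emph{IEEE Trans. Autom. Control}, vol.~19, 1974.
\bibitem{Mitter} S. Mitter and A. Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}. Springer, 1999.
\bibitem{Coron} J.-M. Coron, ``On the stabilization of controllable and observable systems by an output feedback law,'' \emph{Math. Control Signals Systems}, vol.~7, 1994.
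\bibitem{HoMockQai} B. Ho-Mock-Qai and W. P. Dayawansa, ``Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback,'' \emph{SIAM J. Control Optim.}, vol.~37, 1999.
\bibitem{Lima} T. Alves Lima, M. Della Rossa, and A. Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.
\bibitem{Tottori} T. Tottori and T. J. Kobayashi, ``Memory-limited partially observable stochastic control and its mean-field control approach,'' arXiv:2203.10682, 2022.
\bibitem{Mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{Seidman} T. I. Seidman, ``How violent are fast controls?'' \emph{Math. Control Signals Systems}, vol.~1, 1988.
\end{thebibliography}

\section*{Appendix}

\emph{Proof of Lemma~\ref{steer}}: Take the interval to be $[0,\eta]$, and first let $K=0$. Let $\beta\ge0$ be smooth and supported in $(0,\eta)$, with integral one and $|\beta^{(k)}|\le C\eta^{-k-1}$ for $k<\nu$. For $u=\sum_{k<\nu}\beta^{(k)}u_k$, integration by parts gives
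\[
x(\eta)=\Big(\int_0^\eta e^{A_j(\eta-\tau)}\beta(\tau)\,d\tau\Big)\sum_{k<\nu}A_j^kB_ju_k .
\]
The first factor preserves $\mathcal{R}_j$ and is close to the identity. We can therefore reach $z$ with vectors $u_k$ that are linear in $z$ and bounded by $C|z|$. For general $K$, take $v=u-Kx$ along the same trajectory. $\hfill\blacksquare$

\emph{Proof of Lemma~\ref{persist}}: Let $g$ read $L$ with error probability below $\alpha$. By inner regularity, there are compact sets $D_\ell\subset g^{-1}(\ell)$ such that $(x(t),\gamma(r(t)))\in D_L$ with probability greater than $1-\alpha$. These sets are disjoint, so we can choose the $\chi_\ell$ with disjoint supports and equal to one near $D_\ell$. For small $\eta$, a trajectory that starts in $D_\ell$ with $|u|\le1$ and does not jump stays in $\{\chi_\ell=1\}$ for time $\eta$. The probability of a jump in $(t,t+\eta]$ tends to zero with $\eta$. Removing this event gives $E$. $\hfill\blacksquare$

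\emph{Proof of Lemma~\ref{focus}}: Put $y=He^{A_j(s-\tau)}x$. Then $\dot y=b(\tau)u$, where $b(\tau)=He^{A_j(s-\tau)}B_j$. Let $G(\tau)=\int_\tau^sbb^\top$. Since $H\mathcal{R}_j=\R^2$, we have $G(t)\succ0$. Replacing $H$ by $G(t)^{-1/2}H$, we may assume that $G(t)=I$. For $z\in\R^2$, consider
\begin{equation}\label{trap}
u=-b^\top\mu,\qquad \mu=(G+\delta I)^{-1}(y-z).
\end{equation}
Under this law $\dot y=\dot G\mu$, so $\mu$ is constant. Therefore
\[
y(\tau)-z=\frac{G(\tau)+\delta I}{1+\delta}\,(y(t)-z),\qquad u(\tau)=-\frac{b(\tau)^\top(y(t)-z)}{1+\delta}.
\]
As $0\preceq G\preceq I$, we get $|y(\tau)-z|\le|y(t)-z|$. As $\delta\to0$, the control converges uniformly and $y(s)\to z$.

Apply (F1) to the law of $He^{A_j(s-t)}X$, with radii at most $1/(2\max\|b\|)$. Let $Z$ be the set of centers, and let $D$ be the set of initial states for which $y(t)$ lies in one of the discs. Multiply each law \eqref{trap} by a Lipschitz cutoff in $y$ that equals one on its disc, with the cutoffs disjointly supported. Add these laws and project onto the ball of radius $1/2$ to obtain $\varphi_\delta$. On trajectories from $D$, the cutoffs and the projection have no effect. Define $T(x(t))=\lim_{\delta\to0}x(s)$. $\hfill\blacksquare$

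\emph{Proof of Lemma~\ref{identify}}: Choose $\alpha'<\alpha$ such that $L$ is $\alpha'$-readable. Decrease $\eta$ until a jump in $(t,t+\eta]$ has probability less than $\alpha-\alpha'$. It suffices to prove the following claim: if a variable is $\alpha'$-readable at some time, then for any $j$ the indicator that the mode at that time is $j$ can be appended to it, keeping $\alpha'$-readability, in an arbitrarily short time and with $|\psi|\le1$. Indeed, we can then treat each $j$ in turn within $(t,t+\eta)$. Unless a jump occurs there, the indicators determine $r(t)=r(s)$.

To prove the claim, call the starting time $t$ again and fix $\epsilon>0$. Take $s>t$ so close to $t$ that a jump in $(t,s]$ has probability below $\epsilon$, and let $s'=(t+s)/2$. Choose $H\in\R^{2\times n}$ such that $H\mathcal{R}_j=\R^2$ and $He^{A_i\tau}B_i\not\equiv He^{A_j\tau}B_j$ for all other modes $i$ in the cluster of $j$. By (C1) and (C2), each requirement excludes only a proper algebraic set of matrices. Put
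\[
g_i=\int_{s'}^sHe^{A_i(s-\tau)}B_iv(\tau)\,d\tau .
\]
By analyticity, $g_i-g_j$ is a nonzero linear function of $v$ for each such $i$. Fix a continuous $v$, with $|v|\le1$, for which all these differences are nonzero.

On $[t,s')$, use the feedback $\varphi_\delta$ of Lemma~\ref{focus} for mode $j$, the matrix $He^{A_j(s-s')}$, and $X=x(t)$. On $[s',s)$, use $u=\theta v$ with a constant $\theta\in[0,1]$. Declare that the mode is $j$ if the observed cluster is $\gamma(j)$ and $\dist(Hx(s)-\theta g_j,Z)\le\rho$. If the mode is $i$ throughout, then
\[
Hx(s)-\theta g_j=He^{A_i(s-s')}x(s')+\theta(g_i-g_j).
\]
For $i\ne j$ in the same cluster, the values of $\theta$ that cause a false declaration have measure at most $2\rho|Z|/|g_i-g_j|$, whatever $x(s')$ is. Choose $\rho$ to make these bounds less than $\epsilon$. For $i=j$, the displayed expression does not depend on $\theta$, and it tends to a point of $Z$ as $\delta\to0$ when $x(t)\in D$. Choose $\delta$ so that a missed declaration without a jump has probability below $2\epsilon$. By Fubini's theorem, some $\theta$ gives a total error probability below $4\epsilon$.

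The original variable is $\alpha''$-readable for some $\alpha''<\alpha'$. By Lemma~\ref{persist}, it remains so at $s$ if $s$ is close enough to $t$. Taking $4\epsilon<\alpha'-\alpha''$ proves the claim. $\hfill\blacksquare$

\emph{Proof of Lemma~\ref{hold}}: Choose $H\in\R^{2\times n}$ with $H\mathcal{R}_i=\R^2$ for all $i$. Take $\eta$, $E$ and $\chi_\ell$ from Lemma~\ref{persist}, and let $t<s<\min(t+\eta,\bar t\,)$.

\emph{Writing $L$ into the state}: Apply Lemma~\ref{focus} on $[t,s]$ to each mode $i$, with $X=x(t)$, to obtain $D_i$, $Z_i$, $T_i$ and $\varphi_{i,\delta}$. With $\epsilon$ small, we can shrink $E$ so that $x(t)\in\bigcap_iD_i$ on $E$ and still $\Prob[E]>1-\alpha$. Let $Z=\bigcup_iZ_i$.

For $\zeta\in\R^2$, choose a continuous control $u_i^\zeta$ on $[t,s]$, linear in $\zeta$, whose zero-state response $x_i^\zeta$ in mode $i$ satisfies $Hx_i^\zeta(s)=\zeta$. Let $O$ be an open disc about zero on which $|u_i^\zeta|\le1/2$ for all $i$. Given points $\zeta_\ell\in O$, define on $[t,s)$
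\begin{equation}\label{write}
\psi(\tau,x,k)=\sum_\ell\chi_\ell(x,k)\Big[u_{i(\ell)}^{\zeta_\ell}(\tau)+\varphi_{i(\ell),\delta}\big(\tau,x-x_{i(\ell)}^{\zeta_\ell}(\tau)\big)\Big].
\end{equation}
Then $|\psi|\le1$. By linearity of the plant, on $E$ we have, as $\delta\to0$,
\begin{equation}\label{limit}
x(s)\to X(\zeta_L):=T_{i(L)}(x(t))+x_{i(L)}^{\zeta_L}(s),\qquad HX(\zeta_L)\in Z+\zeta_L .
\end{equation}
This limit does not depend on $\zeta_\ell$ for $\ell\ne L$. The points $\zeta_\ell$ and the number $\delta$ will be fixed last.

\emph{Separating the trajectories}: Let $F_\ell^\tau$ be the affine flow of $\dot x=A_{i(\ell)}x+B_{i(\ell)}v_\ell$ from time $s$ to time $\tau$. Draw points $\xi_\ell$ independently and uniformly from $O$, and put
\[
d_\ell(\tau,x)=\dist\big(H(F_\ell^\tau)^{-1}x,\;Z+\xi_\ell\big).
\]
Fix an outcome in $E$ and let $z(\tau)=F_L^\tau X(\xi_L)$. Then $d_L(\tau,z(\tau))=0$ for all $\tau$. For $\ell\ne L$, the planar curve $\tau\mapsto H(F_\ell^\tau)^{-1}z(\tau)$ does not depend on $\xi_\ell$. By (F2), it misses $Z+\xi_\ell$ for almost every $\xi_\ell$. By Fubini's theorem, we can fix the $\xi_\ell$ so that this holds for all $\ell\neq L$, almost surely on $E$. By compactness of $[s,\bar t\,]$, there are $\rho>0$ and $E'\subset E$, with $\Prob[E']>1-\alpha$, such that on $E'$
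\[
d_\ell(\tau,z(\tau))>3\rho\qquad\text{for all }\ell\ne L\text{ and }\tau\in[s,\bar t\,].
\]
Let $\phi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,1]$ and to zero on $[2,\infty)$. With $\phi_\ell=\phi(d_\ell/\rho)$, define on $[s,\bar t\,)$
\begin{equation}\label{tubes}
\psi(\tau,x,k)=\frac{\sum_\ell\phi_\ell(\tau,x)\,v_\ell}{\max\big(1,\sum_\ell\phi_\ell(\tau,x)\big)} .
\end{equation}
This feedback is Lipschitz and bounded by $M$. Since the flows are affine, there is a deterministic $\rho'>0$ such that on $E'$, whenever $|x(s)-X(\xi_L)|\le2\rho'$, the path $F_L^\tau x(s)$ has $d_L\le\rho$ and $d_\ell\ge2\rho$ for $\ell\ne L$. By uniqueness, this path is then the closed-loop trajectory until the next jump, and $u=v_L$ along it.

\emph{Reading $L$ after a jump}: The feedback \eqref{tubes} is now fixed. Let $\Psi_{i,j,\tau}$ be its closed-loop flow from $s$ to $\bar t$ when the mode is $i$ before time $\tau$ and $j$ afterwards. The value $\tau=\bar t$ covers the case of no jump. Each $\Psi_{i,j,\tau}$ is a homeomorphism. The point $\Psi_{i,j,\tau}^{-1}(y)$ is continuous in $(\tau,y)$, and Lipschitz in $\tau$ for fixed $y$. Hence
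\[
N_\ell=\big\{y:\ H\Psi^{-1}_{i(\ell),j,\tau}(y)\in Z+\zeta_\ell\ \text{for some }j\in\mathcal{V},\ \tau\in[s,\bar t\,]\big\}
\]
is closed. Moreover, by (F2), any fixed $y$ belongs to $N_\ell$ only for a null set of $\zeta_\ell$.

Draw the $\zeta_\ell$ independently and uniformly from discs in $O$ around the $\xi_\ell$, so small that $|X(\zeta_L)-X(\xi_L)|\le\rho'$. For an outcome in $E'$, let $Y$ be the image of $X(\zeta_L)$ under the flow for the actual mode path. There is at most one jump, so $Y\in N_L$ by \eqref{limit}. For $\ell\ne L$, the point $Y$ does not depend on $\zeta_\ell$, so $Y\notin N_\ell$ for almost every $\zeta_\ell$. By Fubini's theorem, we can fix the $\zeta_\ell$ so that, almost surely on $E'$, $Y$ lies in $N_L$ and in no other $N_\ell$.

Finally, let $\delta\to0$ in \eqref{write}. On $E'$ we have $x(s)\to X(\zeta_L)$ and $x(\bar t\,)\to Y$. At almost every outcome in $E'$, it follows that for small $\delta$ we have $|x(s)-X(\xi_L)|\le2\rho'$, and $N_L$ is the unique set among the $N_\ell$ nearest to $x(\bar t\,)$. Since $\Prob[E']>1-\alpha$, both conclusions hold for a sufficiently small fixed $\delta$. $\hfill\blacksquare$

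\emph{Proof of Theorem~\ref{main}}: \emph{Necessity}: Suppose that (C1) fails for mode $i$. Then $\mathcal{R}_i$ is a line, spanned by some $b$. Take $r\equiv i$ and $x_0=\pm b$ with equal probabilities. The state remains on the line, where solutions of a Lipschitz differential equation preserve their order. A causal control can exchange $b$ and $-b$. Since the terminal state depends continuously on $u\in\mathcal{A}$, this control is not a limit of controls $u^\psi$.

Suppose that (C2) fails for $i$ and $j$, so that $e^{A_it}B_i\equiv e^{A_jt}B_j$. Take $x_0=0$, and let $r$ be constant in time and equal to $i$ or $j$ with equal probabilities. The closed-loop solution in mode $i$ also solves the closed-loop equation in mode $j$. Thus every $u^\psi$ is deterministic, and such controls are not dense.

\emph{Sufficiency}: Let $t_k=k\tf2^{-N}$. Let $L_{-1}$ be a finite-valued Borel function of $x_0$, and put $L_k=(L_{k-1},r(t_k))$. Call a control \emph{simple} if it equals a function $v_k(L_k)$ on each $[t_k,t_{k+1})$. Simple controls are dense in $\mathcal{A}$. Indeed, adapted step processes on dyadic grids are dense. By right-continuity, $\mathcal{F}_{t_k}$ is generated by $x_0$ and the values of $r$ at dyadic times up to $t_k$, so martingale convergence applies to each step.

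Fix a simple control $\bar u$, a bound $M\ge1$ for it, and $\alpha\in(0,1)$. The control remains simple when the grid is refined. Refine it until, with probability greater than $1-\alpha$, each $(t_k,t_{k+1}]$ contains at most one jump and the intervals containing a jump have total length at most $\alpha\tf$. We construct $\psi$ under the law conditioned on this event.

The variable $L_{-1}$ is $\alpha$-readable at time zero. Suppose that $L_{k-1}$ is $\alpha$-readable at $t_k$. By Lemma~\ref{identify}, we can make $(L_k,r(t'))$ $\alpha$-readable at a time $t'$ just after $t_k$. Apply Lemma~\ref{hold} to this variable, with $\bar t=t_{k+1}$ and the controls $v_k(L_k)$. Choose the times so that $s-t_k\le\alpha(t_{k+1}-t_k)$. Then $L_k$ is $\alpha$-readable at $t_{k+1}$, and the induction continues.

The resulting $\psi$ lies in $\mathcal{U}$ and is bounded by $M$. There are four ways in which $u^\psi(t)$ can differ from $\bar u(t)$: the conditioning event fails, the grid interval contains a jump, $t$ lies in the initial part $[t_k,s)$ of the interval, or the event in Lemma~\ref{hold}(i) fails. Each contributes at most $\alpha\tf$ to the expected time of disagreement. Hence
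\[
\E\int_0^{\tf}|u^\psi-\bar u|^2dt\le16M^2\alpha\tf ,
\]
which proves density.

Finally, $\psi$ is piecewise continuous in $t$. Mollifying it and cutting it off for large $|x|$ gives smooth, compactly supported feedbacks that are uniformly bounded, uniformly Lipschitz in $x$, and converge to $\psi$ except at finitely many times. By Gronwall's inequality and dominated convergence, their controls converge to $u^\psi$ in $\mathcal{A}$. $\hfill\blacksquare$

\emph{Proof of Lemma~\ref{full}}: Replace $P_j(t,0)$ in \eqref{riccati} by given continuous matrices $\Theta_j(t)\succeq0$. For each entry time $s=t-a$, the result is a standard Riccati equation on $[s,\tf]$, with state matrix $A_i-\frac12\sum_j\lambda_{ij}(t-s)I$ and state weight $Q_i+\sum_j\lambda_{ij}(t-s)\Theta_j(t)$. Its solution is positive semi-definite. Dropping the quadratic term bounds its norm by $C_0(1+\int_t^{\tf}\|\Theta\|)$, where $\|\Theta\|=\max_j\|\Theta_j\|$.

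Let $(\mathcal{T}\Theta)_i(s)$ be the value of this solution at $t=s$. The map $\mathcal{T}$ preserves the set of continuous $\Theta\succeq0$ with $\|\Theta(t)\|\le C_0e^{C_0(\tf-t)}$. On this set, Gronwall's inequality gives $\|\mathcal{T}\Theta-\mathcal{T}\Theta'\|(s)\le C\int_s^{\tf}\|\Theta-\Theta'\|$. Some iterate of $\mathcal{T}$ is therefore a contraction, and the fixed point solves \eqref{riccati}. For two entry times $s$ and $s'$, bounded variation gives $\int|\lambda_{ij}(t-s)-\lambda_{ij}(t-s')|\,dt\le C|s-s'|$. Gronwall's inequality then shows that $P_i$ is Lipschitz in $a$.

To obtain \eqref{regret}, apply It\^o's formula to $x^\top P_{r(t)}(t,a(t))x$, compensate the jumps at the rates $\lambda_{ij}(a(t))$, and complete the square. The martingale terms have zero mean, because the rates are bounded and $\E\sup|x|^2<\infty$. $\hfill\blacksquare$

\emph{Proof of Theorem~\ref{value}}: (i) By \eqref{regret}, $J_\sigma(\psi)\ge J_\sigma^*\ge J_0^*$. For $\sigma=0$, the causal control $u^*=K_r(t,a)x^*$, with trajectory $x^*$, has cost $J_0^*$. Since $J$ is continuous on $\mathcal{A}$, Theorem~\ref{main} gives $\inf_{\mathcal{U}}J=J_0^*$. For fixed $\psi\in\mathcal{U}$, Gronwall's inequality gives $J_\sigma(\psi)\to J(\psi)$ as $\sigma\to0$. This proves the statement about the limit.

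(ii) Suppose that $\psi$ is optimal. By \eqref{regret}, its trajectory is $x^*$. For almost every $(t,x_0)$ and almost every mode path,
\begin{equation}\label{attain}
\psi(t,x^*(t),\gamma(r(t)))=K_{r(t)}(t,a(t))\,x^*(t).
\end{equation}
For each possible sequence of modes, the jump times have a positive density on the simplex $0<\tau_1<\cdots<\tau_m<t$. Both sides of \eqref{attain} are continuous in these times, so the identity extends to the closed simplex. Given a path with $\gamma(r(t))=k$, append a nonempty sequence of transitions ending in $i_k$, and let the new jump times tend to $t$. In the limit, the state is unchanged and the age is zero. Thus $\psi(t,x^*(t),k)=K_{i_k}(t,0)x^*(t)$, and the linear feedback generates the same trajectory and control as $\psi$. The converse is immediate. $\hfill\blacksquare$

\emph{Proof of Theorem~\ref{rate}}: The lower bound follows from \eqref{regret}. For small $h=\tf/N$ and $\sigma\le h^{8\nu+1}$, we construct a feedback with Lipschitz constant at most $Ch^{-8\nu}$, fixed growth constant, and excess cost at most $Ch$. This proves the theorem when $\kappa^{-1}+\sigma$ is small: take $h$ between $(\kappa^{-1}+\sigma)^{1/(8\nu+1)}$ and twice that number. Otherwise $\psi=0$ suffices, after enlarging $C$.

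\emph{Labels and keys}: Put $t_k=kh$ and $\rho=h^{4\nu+1}$. Call $[t_k,t_{k+1})$ \emph{period} $k$, and $[t_k,t_k+h^2)$ \emph{window} $k$. A \emph{label} $\ell=(j,m)$ represents the estimate that mode $j$ was entered at time $t_m$. For $t\ge t_m$, let $K_\ell(t)=K_j(t,t-t_m)$, and let $\Phi_\ell$ be the transition matrix of $A_j+B_jK_\ell(t)$. It preserves $\mathcal{R}_j$. Let the rows of $H_j$ be an orthonormal basis of $\mathcal{R}_j$, and let $d=\dim\mathcal{R}_j\ge2$.

Let $W_\ell$ be the Gramian of $H_j\Phi_\ell(t_m,t)B_j$ over window $m$. We have $\|W_\ell\|\le Ch^2$, and Lemma~\ref{steer} gives $\|W_\ell^{-1}\|\le Ch^{2-4\nu}$. Define
\[
D_\ell(t)=h^{-2\nu}W_\ell^{-1/2}H_j\Phi_\ell(t_m,t),\qquad b_\ell=D_\ell B_j,\qquad G_\ell(t)=h^{4\nu}\int_t^{t_m+h^2}b_\ell b_\ell^\top .
\]
Then $G_\ell(t_m)=I$, and
\begin{equation}\label{sizes}
\|D_\ell\|+\|\dot D_\ell\|\le Ch^{1-4\nu},\qquad \|(D_\ell|_{\mathcal{R}_j})^{-1}\|\le Ch^{2\nu+1},\qquad \sigma\|D_\ell\|\le Ch\rho .
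\end{equation}

Draw vectors $\xi_{\ell,k}$, $k\ge m$, independently and uniformly from $[0,1)^d$. By Lemma~\ref{steer} and \eqref{sizes}, on each window $k>m$ there is a control $v_\ell$, linear in $\xi_{\ell,k}$, with $|v_\ell|\le Ch$ and $\int b_\ell v_\ell=\xi_{\ell,k}$ over that window. Set $v_\ell=0$ at all other times. The \emph{key} of label $\ell$ is
\[
y_\ell(t,x)=D_\ell(t)x-\xi_{\ell,m}-\int_{t_m}^tb_\ell v_\ell\quad\in\R^d/\mathbb{Z}^d .
\]
In mode $j$, under the control $u=K_\ell x+v_\ell+g$, it satisfies
\begin{equation}\label{key}
dy_\ell=b_\ell\,g\,dt+\sigma D_\ell\,dw .
\end{equation}

\emph{The feedback}: On window $m$, consider the law
\[
-h^{4\nu}b_\ell^\top\mu_\ell,\qquad \mu_\ell=(G_\ell+\rho I)^{-1}y_\ell,
\]
where $y_\ell$ is represented by its point nearest to zero. Project this law onto the unit ball, and multiply it by a cutoff in $|y_\ell|$ that decreases linearly from one at $\frac14+h$ to zero at $\frac14+2h$. Call the result $g_\ell(t,x)$, and set $g_\ell=0$ outside window $m$.

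With $\phi$ as in \eqref{tubes}, let $\phi_\ell=\phi(|y_\ell|/\rho)$ for $t\ge t_m+h^2$, and $\phi_\ell=0$ earlier. In mode $j$ and period $k$, define
\begin{equation}\label{qfeedback}
\psi=\frac{\sum_\ell\phi_\ell\,(K_\ell x+v_\ell)+(1-\Sigma)^+\big(K_{(j,k)}x+g_{(j,k)}\big)}{\max(1,\Sigma)},\qquad \Sigma=\sum_\ell\phi_\ell,
\end{equation}
where the sums run over $\ell=(j,m)$ with $m\le k$. This is a convex combination, so $|\psi|\le\kappa_1(1+|x|)$ for a fixed $\kappa_1$. Every control obeying this bound gives
\begin{equation}\label{apriori}
\sup|x|\le C(1+\sigma\sup|w|).
\end{equation}
Multiply \eqref{qfeedback} by a fixed, compactly supported cutoff that equals one on all such trajectories with $\sigma\sup|w|\le1$. By \eqref{sizes}, the result has Lipschitz constant at most $Ch^{1-4\nu}/\rho=Ch^{-8\nu}$.

\emph{A reference controller}: We compare $\psi$ with a controller that has memory. At each time it is either \emph{free} or holds one label. It starts free, and it becomes free at every jump. If it is free at $t_k$ in mode $j$, it makes an \emph{attempt}: it takes the label $(j,k)$ if $|y_{(j,k)}|\le\frac14$. While free in mode $j$ and period $k$, it applies $K_{(j,k)}x$. While holding $\ell$, it applies $K_\ell x+v_\ell+g_\ell$.

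Probabilities below include the random vectors $\xi$. Given $(x_0,r,w)$ and the vectors of earlier periods, the key tested in an attempt is uniform on the torus. Each attempt therefore succeeds with conditional probability at least some $c>0$. There is at most one success per sojourn, and the jump rates are bounded. Hence the total number $\mathsf{N}$ of attempts satisfies $\E\,\mathsf{N}\le C$.

\emph{Exceptional events}: We discard four events, all defined for the reference controller. Their union has probability $O(h)$.

(a) A jump occurs in a window, or two jumps occur within time $2h$. This has probability $O(h)$, because the rates are bounded.

(b) Either $\sigma\sup|w|>1$, or for some $\ell$ one of the integrals
\[
\rho^{-1}\sigma\int_{t_m}^tD_\ell\,dw\quad(t\le\tf),\qquad h^{-1}\sigma\int_{t_m}^t(G_\ell+\rho I)^{-1}D_\ell\,dw\quad(t\le t_m+h^2)
\]
exceeds $1/8$ in norm. By \eqref{sizes}, each integral has variance $O(h^2)$. There are $O(h^{-1})$ labels, so Doob's inequality gives probability $O(h)$.

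(c) Some attempt finds $\frac14<|y_{(j,k)}|<\frac14+3h$. This has probability at most $Ch\,\E\,\mathsf{N}$.

(d) For some $\ell=(j,m)$ and $k\ge m$, the label $\ell$ is not held at any time in periods $k-1$ and $k$, and yet $|y_\ell|\le2\rho$ at some time in period $k$.

To estimate (d), fix $\ell$ and $k$, and put $k'=\max(m,k-1)$. Modify the reference controller so that it gives up $\ell$ at $t_{k'}$, if it holds it, and never takes it from then on. On the event in question, the two controllers agree up to $t_{k+1}$. The modified trajectory does not depend on $\xi_{\ell,k'}$. During period $k$, its key is thus the uniform shift $-\xi_{\ell,k'}$ of a path that is independent of the shift. Outside (b), this path stays within $\rho/4$ of a curve of length at most $Ch^{2-4\nu}$, by \eqref{sizes} and \eqref{apriori}. Since $d\ge2$, (F2) bounds the probability by $Ch^{2-4\nu}\rho=Ch^3$. There are $O(h^{-2})$ pairs $(\ell,k)$, so the total is $O(h)$.

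\emph{Agreement}: Suppose that none of (a)--(d) occurs. We check that $\psi$ equals the reference control along the reference trajectory. Consider a time in period $k$ at which the mode is $j$. By (a), if a label $(j,m)$ is held at any time in periods $k-1$ and $k$, then it is held at this time. By (d), it follows that $\phi_\ell=0$ for every label of mode $j$ that is not currently held.

If the controller is free, then $\Sigma=0$. If the time lies in window $k$, then by (a) the attempt at $t_k$ was made and failed. By (b), (c) and \eqref{key}, $|y_{(j,k)}|>\frac14+2h$ throughout that window. So $g_{(j,k)}=0$ in all cases, and the controls agree.

If the controller holds $\ell=(j,m)$, then $\Sigma=0$ during window $m$, and the controls agree there. In that window, as long as the cutoff and the projection in $g_\ell$ are inactive, \eqref{key} gives
\[
d\mu_\ell=\sigma(G_\ell+\rho I)^{-1}D_\ell\,dw .
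\]
By (b), $|\mu_\ell-\mu_\ell(t_m)|\le h/8$. Hence $|y_\ell|\le\frac14+\frac h4$ and $|g_\ell|\le Ch$, so the cutoff and the projection do stay inactive. At the end of the window, $|y_\ell|=\rho|\mu_\ell|\le\rho/2$. From then until the next jump, \eqref{key} and (b) give $|y_\ell|\le3\rho/4$. Thus $\phi_\ell=\Sigma=1$, and the controls agree again. By pathwise uniqueness, the reference trajectory is the trajectory generated by $\psi$.

\emph{Cost}: Outside (a)--(d), the entry time used in the gain differs from the true entry time by at most $h(1+\mathsf{N})$. Since $K_j$ is Lipschitz in the age, the error in \eqref{regret} satisfies $|e|\le Ch(1+\mathsf{N})$. It is also bounded by a constant, so $|e|^2\le Ch(1+\mathsf{N})$. On the exceptional events, $|e|^2\le C(1+\sigma^2\sup|w|^2)$ by \eqref{apriori}. The excess cost, averaged over $\xi$, is therefore at most $C(h+\sigma^2)\le Ch$. Some fixed choice of $\xi$ achieves this bound. $\hfill\blacksquare$

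\emph{Proof of Proposition~\ref{lower}}: Here $P_i=p_iI$ and $K_i=-p_iI$. Comparison with the zero control gives $0\le p_i\le2$. From \eqref{riccati}, uniformly in $a$,
\[
p_1(t,a)=1+(1-t)\big(\lambda_{12}(a)-1\big)+O\big((1-t)^2\big).
\]
We can thus choose $\beta>0$ and an interval $\mathcal{I}=[t_-,t_+]\subset(\frac78,1)$ such that
\begin{equation}\label{gap}
p_1(t,t)-p_1(t,a)\ge\beta\qquad\text{for }t\in\mathcal{I},\ 0\le a\le\tfrac14 .
\end{equation}

(i) We may assume that the excess cost is below a small constant. Let $x$ be the closed-loop solution for the mode path with no jumps, which has positive probability. It satisfies $dx=(-p_1(t,t)x+e)\,dt+\sigma\,dw$, where $\E\int|e|^2$ and $\sigma$ are small. Hence $\Prob[|x(t)|\ge1/20]\ge0.9$ for every $t$.

Fix $t\in\mathcal{I}$, and put $\tau=c_1\max(\kappa^{-1},\sigma^2)$ with $c_1$ small. Let $x'$ be the solution for a mode path that has exactly two jumps up to time $t$, both in $[t-\tau,t]$. Let $e'$ be its error in \eqref{regret}. If $\kappa^{-1}\ge\sigma^2$, use the same $x_0$ and $w$ for both solutions. The growth bound then gives $\E|x(t)-x'(t)|\le C\tau$. Otherwise, note that the two drifts differ only during the visit to mode~2. By Girsanov's theorem, the relative entropy of the two laws is at most $C\tau/\sigma^2=Cc_1$, and by Pinsker's inequality their total variation distance is at most $C\sqrt{c_1}$. In either case, for small $c_1$, there is a coupling in which
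\[
\Prob\big[(\kappa+2)\,|x(t)-x'(t)|\le\beta/40\big]\ge0.9 .
\]
By \eqref{gap}, with probability at least $0.8$,
\[
|e(t)-e'(t)|\ge\beta|x(t)|-(\kappa+2)|x(t)-x'(t)|\ge\beta/40 .
\]
So $\E|e(t)|^2+\E|e'(t)|^2\ge c$, uniformly over these two-jump paths. Their total probability is at least $c\tau^2$. Integrating over $t\in\mathcal{I}$ in \eqref{regret} gives an excess cost of at least $c\tau^2$.

For the remaining parts, let $l=t_+-t_-$ and fix $0<\tau<\min(\frac18,\beta l/6)$. Let $E$ be the event of no jump up to $t_+$. Let $E'$ be the event of exactly two jumps up to $t_+$, both in $[t_--\tau,t_-]$. Both events have positive probability. Suppose that a sequence of feedbacks has costs tending to $J_0^*$. By \eqref{regret} and Gronwall's inequality, their errors tend to zero in $\mathcal{A}$, and their trajectories satisfy $\E\sup|x^m-x^*|^2\to0$.

(ii) If the feedbacks are linear, write $x^m=\Phi^mx_0$ and $x^*=\Phi^*x_0$. Since $x_0$ is independent of $r$ and $\E[x_0x_0^\top]\succ0$, along a subsequence we have $\Phi^m\to\Phi^*$ and $(\Gamma_r^m+p_rI)\Phi^m\to0$, for almost every time and mode path. The matrix $\Phi^*$ is invertible. For almost every $t\in\mathcal{I}$, the deterministic matrices $\Gamma^m_1(t)$ must then converge to $-p_1(t,a(t))I$ both on $E$ and on $E'$. This contradicts \eqref{gap}.

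(iii) Take two independent copies of $(x_0,r)$, and mark the second with a prime. With positive probability, the first mode path lies in $E$, the second lies in $E'$, both initial states are positive, and $-\frac23\beta l<\log(x_0'/x_0)<-\frac13\beta l$. The logarithm of the ratio of the optimal trajectories changes by at most $2\tau$ before $t_-$. By \eqref{gap}, it increases by at least $\beta l$ on $\mathcal{I}$. So the two optimal trajectories strictly exchange their order on $\mathcal{I}$. Under any $\psi\in\mathcal{U}$, the two trajectories solve the same scalar Lipschitz equation on $\mathcal{I}$ and preserve their order. This contradicts the almost sure uniform convergence of a subsequence of $x^m$ to $x^*$. $\hfill\blacksquare$

\end{document}
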